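# A Short Proof that FastLAS Preserves an Optimal Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The FastLAS algorithm of Law, Russo, Bertino, Broda and Lobo replaces the hypothesis space of a learning task by a subset that still contains an optimal solution. This paper gives a short proof of that guarantee in its original setting: finite observational predicate learning tasks with one answer set per example, scored by a sum of non-negative rule costs. When penalties for uncovered examples are added, the rule costs are given by an answer set program, as in the original theorem. The proof fixes the set of examples that a solution covers, after which the noisy and noise-free cases follow from the same replacement argument. The only result assumed is the splitting set theorem.

## Introduction

An Inductive Logic Programming (ILP) system searches a space of rules for a hypothesis that accounts for some examples. FastLAS (Law et al. 2020) searches only part of that space. It builds maximal rules from the examples, generalises them, and keeps certain cheap subrules of the results. The main theorem of Law et al. says that, for the tasks and scoring functions FastLAS supports, the retained rules include an optimal solution whenever a solution exists. This is their Theorem 2 for rule costs alone, and their Theorem 4 when uncovered examples also incur penalties.

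Noise appears to make the problem harder, because a cheaper rule may lose examples that a dearer rule would keep. This trade-off need not be analysed. Fix the set $K$ of examples covered by an optimal solution. Among the rules that the FastLAS optimisation loop outputs, *the first that proves no exclusion in $K$ is a cheapest subrule with that property*. The loop therefore solves the noise-free problem for every $K$ at once, and one replacement argument proves both theorems.

The next two sections fix the setting. The proof then follows the phases of the algorithm, and assumes no result of Law et al. The remaining sections compare it with the published argument and with related work.

## Background

A *program* is a set of normal rules and constraints, and $AS(P)$ is the set of answer sets of $P$. Programs are grounded over one fixed set of terms; for safe programs the choice is immaterial. We write $g\sqsubseteq R$, and call $g$ a *subrule* of $R$, if the two rules have the same head and $body(g)\subseteq body(R)$. Maximality of rules refers to this order.

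We use the following form of the splitting set theorem (Lifschitz and Turner 1994).

**Splitting.** *Let $L$ and $U$ be ground programs such that no head atom of $U$ occurs in $L$. Then $AS(L\cup U)=\bigcup_{X\in AS(L)}AS(X\cup U)$, where $X$ is read as a set of facts.*

If, in addition, $U$ has no constraints and its head atoms occur in none of its bodies, then $X\cup U$ has exactly one answer set. It consists of $X$ and the heads of the rules of $U$ whose bodies hold in $X$.

An *example* $e$ has a unique identifier $e_{id}$, a penalty $e_{pen}\in\{1,2,\dots,\infty\}$, a context program $e_{ctx}$, and two sets of ground atoms: the *inclusions* $e^{inc}$ and the *exclusions* $e^{exc}$.

### Hypothesis Spaces

A mode bias $M=\langle M_h,M_b\rangle$ lists the permitted forms of heads and of body literals. The *hypothesis space* $S_M$ consists of all consistently typed normal rules of these forms, over given finite sets of constants and variables. It is finite and closed under subrules.

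Each variable $\mathtt V$ of type $\mathtt t$ carries an implicit body atom $\mathtt{t(V)}$. These atoms count when a body is evaluated. A subrule inherits the type atoms of the variables it retains.

## Tasks and Scoring Functions

The definitions of tasks, scores and the algorithm are those of Law et al., in lighter notation.

**Definition 1.** A *task* $T=\langle B,M,E\rangle$ consists of a background program, a mode bias and a finite set of examples, subject to two conditions:

- For each $e\in E$, the program $B\cup e_{ctx}$ has exactly one answer set, denoted $A_e$.
- No predicate of $M_h$ occurs in the body of a rule of $B$, of a context, or of $S_M$.

A hypothesis $H\subseteq S_M$ *covers* $e$ if some answer set of $B\cup e_{ctx}\cup H$ contains $e^{inc}$ and is disjoint from $e^{exc}$. It is a *solution* if it covers every example in $E_\infty=\{e\in E: e_{pen}=\infty\}$.

The task $T$ is fixed from now on.

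**Definition 2.** A *decomposable scoring function* has the form $\mathcal S(H)=\sum_{h\in H}s(h)$, where the *cost* $s(h)$ is a non-negative real that may depend on $T$. The function $\mathcal S_{pen}(H)$ is the total penalty of the examples that $H$ does not cover. A set of rules is *OPT-sufficient* for a score if it contains a solution of minimum score, or if $T$ has no solution.

Since $S_M$ is finite, a solution of minimum score exists whenever a solution does.

## Correctness of the Algorithm

### Initial Construction

A rule $h\in S_M$ *proves $a$ in $e$* if one of its ground instances has head $a$ and a body that holds in $A_e$.

**Lemma 1.** *For $H\subseteq S_M$ and $e\in E$, the only answer set of $B\cup e_{ctx}\cup H$ is*

$$A_e\cup\{a:\text{some }h\in H\text{ proves }a\text{ in }e\}.$$

*Proof.* Let $U$ consist of the ground rules whose head predicate occurs in $M_h$, and let $L$ be the rest, which does not depend on $H$. The heads of $U$ occur neither in $L$ nor in any body. By splitting, the answer sets correspond one-to-one to the sets $X\in AS(L)$, each extended by the heads of the rules of $U$ whose bodies hold in $X$. The case $H=\emptyset$ shows that $X$ is unique and that the rules of $B\cup e_{ctx}$ extend it to $A_e$. As $X$ and $A_e$ satisfy the same bodies, $H$ adds exactly the atoms its rules prove. $\square$

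**Definition 3.** The *characteristic ruleset* $\mathcal C(T,a,e)$ is the set of maximal rules of $S_M$ that prove $a$ in $e$. Put

$$\mathcal C(T)=\bigcup_{e\in E}\ \bigcup_{a\in e^{inc}}\mathcal C(T,a,e),\qquad e_V=\bigcup_{a\in e^{exc}}\mathcal C(T,a,e).$$

A subrule of $R$ proves everything that $R$ proves. Since $S_M$ is finite, it follows that for $h\in S_M$,

$$h\text{ proves }a\text{ in }e\iff h\sqsubseteq C\text{ for some }C\in\mathcal C(T,a,e).\tag{1}$$

We record the inclusions that $h$ proves and the examples that it violates:

$$I(h)=\{(e,a):a\in e^{inc},\ h\text{ proves }a\text{ in }e\},$$

$$V(h)=\{e:h\text{ proves some }a\in e^{exc}\text{ in }e\}.$$

By (1), $e\in V(h)$ exactly when $h$ is a subrule of a member of $e_V$.

### Generalisation

**Definition 4.** For $R\in S_M$, let $c_R=\{C\in\mathcal C(T):R\sqsubseteq C\}$. The set $\mathcal G(T)$ consists of the rules $R\in S_M$ such that $c_R\ne\emptyset$ and no strict extension $R'\in S_M$ of $R$ has $c_{R'}=c_R$.

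**Lemma 2.** *Every $h\in S_M$ with $I(h)\ne\emptyset$ is a subrule of some $R\in\mathcal G(T)$ with $I(R)=I(h)$.*

*Proof.* Choose a maximal $R\in S_M$ with $h\sqsubseteq R$ and $I(R)=I(h)$. By (1), a rule $g$ proves an inclusion $a$ of $e$ exactly when $c_g$ meets $\mathcal C(T,a,e)$. Thus $c_R\ne\emptyset$, and $c_g$ determines $I(g)$. A strict extension $R'$ with $c_{R'}=c_R$ would therefore contradict the maximality of $R$. $\square$

### Optimisation

**Definition 5.** Let $K\subseteq E$. A rule $g$ *respects* $K$ if $V(g)\cap K=\emptyset$. A *$K$-optimisation* of $R$ is a cheapest rule among the subrules of $R$ that respect $K$. A set of rules is *$K$-complete* if it contains a $K$-optimisation of each $R\in\mathcal G(T)$ that has one.

The $E_\infty$-complete sets are exactly the *optimised characteristic hypothesis spaces* of Law et al. The next lemma allows any $K$, and does not require $H$ to be optimal.

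**Lemma 3 (Replacement).** *Let $O$ be $K$-complete and let $H\subseteq S_M$ cover every example in $K$. Then some hypothesis $H'\subseteq O$ covers every example in $K$ and has $\mathcal S(H')\le\mathcal S(H)$.*

*Proof.* For each $h\in H$ with $I(h)\ne\emptyset$, take $R$ from Lemma 2. By Lemma 1, $h$ respects $K$, so $R$ has a $K$-optimisation and $O$ contains one, say $h'$. Then $s(h')\le s(h)$. Also $I(h')\supseteq I(R)=I(h)$, because $h'\sqsubseteq R$. Let $H'$ be the set of these rules $h'$. Costs are non-negative, so $\mathcal S(H')\le\mathcal S(H)$.

Now let $e\in K$ and apply Lemma 1. Each inclusion of $e$ lies in $A_e$ or is proved by a rule of $H$, and in the second case it is proved by a rule of $H'$. No exclusion lies in $A_e$, since $H$ covers $e$. No exclusion is proved by a rule of $H'$, since these rules respect $K$. Hence $H'$ covers $e$. $\square$

**Theorem 1** (Theorem 2 of Law et al.). *For a decomposable scoring function $\mathcal S$, every optimised characteristic hypothesis space of $T$ is OPT-sufficient for $\mathcal S$.*

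*Proof.* If $T$ has a solution, apply Lemma 3 to an optimal one, with $K=E_\infty$. $\square$

### Noise

With noise, FastLAS finds its subrules by repeatedly solving an answer set program. A rule $g$ is described by a set of facts $\mathcal M(g)$: one `head` fact, and one fact $\mathtt{in\_body}(\ell)$ for each body literal $\ell$, with literals encoded as distinct ground terms. A scoring program $P$ assigns the cost

$$s(g)=\min_{X\in AS(\mathcal M(g)\cup P)}\ \sum_{\mathtt{penalty}(x,y)\in X}x.$$

We write $\mathcal S[P]$ for the resulting scoring function; calling it one presupposes that these minima exist and are non-negative. The predicates of the encoding are reserved: $P$ may read `head` and `in_body` but does not define them, and it does not mention `v`.

**Definition 6.** For $R\in S_M$, the program $\mathcal M_{opt}(P,R,T)$ consists of:

1. $\mathcal M(R)$, with each `in_body` fact turned into a free choice;
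2. $P$;
3. for each $e\in E$ and each $C\in e_V$ with the same head as $R$, a rule with head $\mathtt v(e_{id})$ and body $\{\mathtt{not}\ \mathtt{in\_body}(\ell):\ell\in body(R)\setminus body(C)\}$;
4. for each $e\in E_\infty$, a constraint forbidding $\mathtt v(e_{id})$;
5. a weak constraint minimising the sum of $x$ over the true atoms $\mathtt{penalty}(x,y)$.

The procedure $opt(P,R,T)$ starts from this program and repeats the following round while an answer set exists. It takes an optimal answer set and outputs the rule described by its `head` and `in_body` atoms. It then adds a constraint forbidding the conjunction of the `v` atoms in that answer set. An empty conjunction is true, so forbidding it ends the loop.

In a given round, call $g\sqsubseteq R$ a *candidate* if $g$ respects $E_\infty$ and $V(g)\not\supseteq V(f)$ for every earlier output $f$.

**Lemma 4.** *Each round outputs a cheapest candidate. The loop terminates, and does so exactly when no candidate remains.*

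*Proof.* Split the program into parts 1, 2 and 3, in that order. Part 1 chooses $\mathcal M(g)$ for an arbitrary $g\sqsubseteq R$. Part 2 extends it to an arbitrary answer set of $\mathcal M(g)\cup P$. In part 3, the rule for $C$ fires exactly when $g\sqsubseteq C$, so the true `v` atoms name precisely $V(g)$. The constraints therefore retain exactly the answer sets for which $g$ is a candidate. The least weight of an answer set describing $g$ is $s(g)$, so an optimal answer set describes a cheapest candidate. Each output ceases to be a candidate, and $R$ has finitely many subrules. $\square$

**Lemma 5.** *Let $E_\infty\subseteq K\subseteq E$. If some subrule of $R$ respects $K$, then $opt(P,R,T)$ outputs a $K$-optimisation of $R$.*

*Proof.* Initially, all subrules that respect $K$ are candidates. If an output $f$ does not respect $K$, then neither does any rule $g$ that it eliminates, since $V(g)\supseteq V(f)$. No candidate survives the loop, so some output must respect $K$. When the first such output is chosen, all subrules that respect $K$ are still candidates. By Lemma 4, it is a cheapest one. $\square$

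**Example 1.** Let $B$ be empty, let $R$ be `p :- q, r, s`, and let cost be length. Suppose that $e_1$ and $e_2$ have finite penalties, that both exclude `p`, and that their contexts are the facts $\{\mathtt q,\mathtt s\}$ and $\{\mathtt r,\mathtt s\}$. If no other example has an exclusion, the loop outputs four of the eight subrules, with the middle two in either order.

| Output | Cost | Violates |
|---|---|---|
| `p.` | 1 | $e_1,e_2$ |
| `p :- q.` | 2 | $e_1$ |
| `p :- r.` | 2 | $e_2$ |
| `p :- q, r.` | 3 | none |

For each $K$, the first row that avoids $K$ is a $K$-optimisation of $R$.

**Theorem 2** (Theorem 4 of Law et al.). *For a scoring function $\mathcal S[P]$, the set $O=\bigcup_{R\in\mathcal G(T)}opt(P,R,T)$ is OPT-sufficient for $\mathcal S[P]+\mathcal S_{pen}$.*

*Proof.* If $T$ has a solution, let $H$ be an optimal one and let $K\supseteq E_\infty$ be the set of examples it covers. By Lemma 5, $O$ is $K$-complete. Lemma 3 gives $H'\subseteq O$ that covers $K$ and has $\mathcal S[P](H')\le\mathcal S[P](H)$. Because it covers $K$, it is a solution and $\mathcal S_{pen}(H')\le\mathcal S_{pen}(H)$. Hence $H'$ is optimal. $\square$

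### Solving

The retained rules lie in $S_M$. By Theorems 1 and 2, any exact search over their subsets returns an optimal solution of $T$ if there is one, and otherwise finds no solution. Neither theorem concerns the specialised encoding that the FastLAS implementation uses for this search, and we do not verify it here.

## Comparison with the Published Argument

Extending each rule into $\mathcal G(T)$ and then shrinking it is the idea of Law et al., from their proof of their Theorem 2. Lemmas 1 and 4 take the place of their Proposition 1 and Theorem 3, and are proved here directly by splitting. The simplification lies in three places.

**Noise needs no second replacement argument.** The two theorems use Lemma 3 with different choices of $K$. Beyond reading the encoding, the noisy case adds only Lemma 5. Rule costs are never weighed against example penalties.

**Optimality is used only in the last line.** The printed proof first shows that each rule of an optimal solution is itself an optimisation. It then seeks a replacement of equal cost with the same set $c_h$. Lemma 3 needs neither step, since a replacement may be cheaper and may prove more inclusions.

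This also avoids an equality that can fail. Take an empty background, length as cost, body atoms `q`, `r`, `s`, `u`, and four examples of infinite penalty. Three include `p`, with contexts $\{\mathtt q,\mathtt r\}$, $\{\mathtt q,\mathtt s\}$ and $\{\mathtt s,\mathtt u\}$. The fourth excludes `p` and has an empty context. Then {`p :- r`, `p :- s`} is optimal and {`p :- q`, `p :- s`} is an optimised characteristic hypothesis space. No rule in that space has the same set $c_h$ as `p :- r`. The theorem itself is unaffected.

**Coverage is only compared between two hypotheses.** Proposition 1 of Law et al. tests coverage using characteristic rulesets alone. It tacitly assumes that $A_e$ contains no inclusion or exclusion: for $B=\{\mathtt{p.}\}$, the empty hypothesis covers the inclusion `p` yet fails the test. The proof above needs no such assumption.

Law et al. defer the proof of their Theorem 4 to a supplementary document, which I have not seen. The comparison is therefore with the argument printed in their paper. I cannot certify that the present proof is shorter than the supplementary one, or that its use of $K$ is absent there.

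### Two Consequences

First, the proof of Theorem 2 uses only that the penalty cannot increase when more examples are covered. The same set $O$ is therefore OPT-sufficient for $\mathcal S[P]$ plus any non-decreasing function of the set of uncovered examples.

Second, the rule chosen in Lemma 2 is *tight*: it proves an inclusion, and every strict extension of it proves fewer. Both theorems thus remain true when $\mathcal G(T)$ is replaced by its tight members.

**Example 2.** The tight rules can be exponentially fewer. Take an empty background and a single example with inclusion `p`. Its context gives a type to $d_1,\dots,d_n$ and states $q_i(d_j)$ for all $i\ne j$. Let $S_M$ consist of the rules with head `p` and body $\{q_i(X):i\in J\}$, for $J\subseteq\{1,\dots,n\}$. Then $\mathcal C(T)$ consists of the $n$ rules with $|J|=n-1$, and these are the tight rules. Distinct proper subsets $J$ give distinct non-empty sets $c_R$, so $|\mathcal G(T)|=2^n-1$.

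## Related Work

The algorithm and both theorems are due to Law et al. (2020), and D'Asaro (2026) describes the system from a user's standpoint. Later work extends FastLAS to non-observational predicates (Law et al. 2021) and to streamed examples (Law, Broda, and Russo 2022). Those extensions are not treated here.

Characteristic rules descend from bottom clauses (Muggleton 1995). Tight rules correspond to sets that are closed on the positive examples. Garriga, Kralj, and Lavrač (2008) showed that such sets characterise the relevant feature combinations in propositional rule learning, and Lemma 2 is an instance of that idea.

The treatment of noise draws on two familiar ideas from multi-objective optimisation. One fixes the other objectives as constraints and minimises the remaining one (Haimes, Lasdon, and Wismer 1971). The other enumerates non-dominated solutions by alternately optimising and excluding what the last solution dominates (Sylva and Crema 2004). Lemma 5 applies the first idea to a loop of the second kind.

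## Conclusion and Future Work

Once the covered examples are fixed, both OPT-sufficiency theorems for FastLAS reduce to replacing each useful rule by a cheapest subrule of one of its extensions. The replacement works because rules contribute independently to the answer set and to the cost. Recursive hypotheses and non-decomposable scores remove this independence, and would need a further argument.

## References

Garriga, G. C.; Kralj, P.; and Lavrač, N. 2008. Closed sets for labeled data. *Journal of Machine Learning Research* 9:559–580.

D'Asaro, F. A. 2026. An unofficial FastLAS tutorial: A programmer's guide. arXiv:2607.23557.

Haimes, Y. Y.; Lasdon, L. S.; and Wismer, D. A. 1971. On a bicriterion formulation of the problems of integrated system identification and system optimization. *IEEE Transactions on Systems, Man, and Cybernetics* 1(3):296–297.

Law, M.; Broda, K.; and Russo, A. 2022. Search space expansion for efficient incremental inductive logic programming from streamed data. In *IJCAI 2022*, 2697–2704.

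Law, M.; Russo, A.; Bertino, E.; Broda, K.; and Lobo, J. 2020. FastLAS: Scalable inductive logic programming incorporating domain-specific optimisation criteria. In *AAAI 2020*.

Law, M.; Russo, A.; Broda, K.; and Bertino, E. 2021. Scalable non-observational predicate learning in ASP. In *IJCAI 2021*.

Lifschitz, V., and Turner, H. 1994. Splitting a logic program. In *ICLP 1994*, 23–37.

Muggleton, S. 1995. Inverse entailment and Progol. *New Generation Computing* 13(3–4):245–286.

Sylva, J., and Crema, A. 2004. A method for finding the set of non-dominated vectors for multiple objective integer linear programs. *European Journal of Operational Research* 158(1):46–55.
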